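\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\Wh}{\hat W}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Rh}{\widehat{\mathcal R}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{A Short Proof of Practical Fixed-Time Stability for Saturated Integral Reinforcement Learning With Bounded Bellman--Isaacs Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the practical fixed-time stability theorem of Vu and Doan for critic-only integral reinforcement learning under input saturation, false-data-injection attacks, and disturbances. As in the original argument, the value function is continuously differentiable, the adversarial signals are bounded, the replay stack is informative, the state stays in a compact operating region, and the Bellman--Isaacs residual at the ideal weight is bounded. Convexity of the learning loss handles the critic, saturation separates the state estimate from the critic estimate, and only the superlinear power is carried through the reinforcement window. The result holds for every positive weighting of the two parts of the Lyapunov functional. The residual bound, originally presented as a consequence of the other assumptions, is a hypothesis here. It is shown to be necessary for the conclusion, and a scalar example in which the critic escapes in finite time shows that it cannot be omitted.
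\end{abstract}

\begin{IEEEkeywords}
Convexity, experience replay, fixed-time stability, input saturation, integral reinforcement learning.
\end{IEEEkeywords}

\section{Introduction}

A controller that learns while the plant is under attack must recover in a time that can be stated beforehand. Certifying such a time appears to require a joint analysis of the state and the learner, since each drives the other and the learning data involve a delay. This paper shows that, for a saturated controller on a compact operating region, two separate estimates suffice.

The underlying design has several sources. Nonquadratic input penalties produce bounded policies in Hamilton--Jacobi--Isaacs (HJI) problems \cite{AKL,AKLH}. Integral reinforcement learning removes the drift from the learning law \cite{Vrabie}, and experience replay replaces persistent excitation by a condition on stored data \cite{Modares}. A Lyapunov inequality with one sublinear and one superlinear power gives a settling time independent of the initial condition \cite{Polyakov}.

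Vu and Doan \cite{VD} combined these tools for systems under false-data-injection (FDI) attacks. Their main result, \cite[Thm.~3]{VD}, is a two-power inequality for the sum of a moving-window value integral and a weighted critic error. On the critic side, its proof uses a perturbation inequality and two norm comparisons. On the state side, it uses Young's inequality, a window inequality for fractional powers of Lipschitz signals, a bound on the rate of change of the critic error, and an absorption step that requires a large weighting.

Related analyses vary these steps. The multi-agent result \cite[Thm.~3]{MAS} allows any weighting and assumes that all closed-loop signals stay in a compact set. In \cite[Thm.~1]{ET}, the residual is assumed bounded, and the critic is treated by Young's inequality and the same norm comparisons. The closed-loop result \cite[Thm.~3]{MPC} assumes uniform bounds on the critic error and on the derivative of the value function.

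The contributions are threefold. First, the theorem of \cite{VD} is proved without any of the steps listed above, for every positive weighting, when the state stays in the operating region and the residual is bounded. Second, under the same hypotheses, the same two estimates give an ultimate bound on the state that shrinks with the perturbations, down to the prescribed terminal ball. Third, the role of the residual bound is settled. It is asserted in \cite[Lem.~5]{VD}, but the supporting argument covers only one window at a time, and the theorem is false without it. The version proved here covers exactly those solutions in the operating region for which the claimed inequality is true.

The tools are classical. The convexity step is the basic inequality of online gradient descent \cite{Zinkevich}, whose relation to adaptive control is discussed in \cite{Gaudio}. That superlinear dissipation alone gives bounds independent of the initial value is Ghidaglia's lemma \cite[Ch.~III, Lem.~5.1]{Temam}. The HJI dissipation inequality, the comparison of cost and value, and the use of Jensen's inequality on the window are retained from \cite{VD}. Every estimate needed is proved below.

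\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

\textbf{Notation:} The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_1$ is the $\ell_1$ norm. The function $\tanh$ acts componentwise. Differential inequalities hold almost everywhere. For $k_1,k_2>0$, $0<\rho<1<\theta$, and a fixed but arbitrary $\vartheta\in(0,1)$, put
\[
\mathcal T(k_1,k_2;\rho,\theta)=\frac1{1-\vartheta}\left[\frac1{k_1(1-\rho)}+\frac1{k_2(\theta-1)}\right].
\]

\begin{theorem}[Fixed-time comparison, cf.\ \cite{Polyakov}]\label{thm:comp}
Let $y\ge0$ be locally absolutely continuous on $[t_0,t_f)$ and satisfy $\dot y\le-G(y)+\Delta$, where $G(y)=k_1y^\rho+k_2y^\theta$ and $\Delta\ge0$. Then $G(y(t))\le\Delta/\vartheta$ whenever $t_0+\mathcal T(k_1,k_2;\rho,\theta)\le t<t_f$.
\end{theorem}

\begin{proof}
Wherever $G(y)>\Delta/\vartheta$, one has $\dot y\le-(1-\vartheta)G(y)<0$. So if $G(y)>\Delta/\vartheta$ at time $t$, the same is true on all of $[t_0,t]$, and
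\[
(1-\vartheta)(t-t_0)\le\int_{y(t)}^{y(t_0)}\!\frac{ds}{G(s)}
<\int_0^1\!\frac{ds}{k_1s^\rho}+\int_1^\infty\!\frac{ds}{k_2s^\theta}.
\]
This says that $t-t_0<\mathcal T(k_1,k_2;\rho,\theta)$.
\end{proof}

\subsection{Problem Formulation}

The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)(u+a)+d,
\end{equation}
with state $x\in\mathbb R^n$, control $u\in\mathcal U=(-\lambda,\lambda)^m$, FDI signal $a$, and disturbance $d$. The running cost is
\begin{align*}
\ell(x,u,a,d)&=Q(x)+U(u)-\gamma_a^2a^\top Ta-\gamma_d^2d^\top Sd,\\
Q(x)&=x^\top Q_xx+\kappa_1\|x\|^{2\alpha}+\kappa_2\|x\|^{2\beta},\\
U(u)&=2\lambda\sum_{j=1}^m r_j\int_0^{u_j}\tanh^{-1}(s/\lambda)\,ds .
\end{align*}
Here $Q_x$, $T$, $S$, and $R=\diag(r_j)$ are symmetric positive definite, $\kappa_1,\kappa_2,\gamma_a,\gamma_d>0$, and $0<\alpha<1<\beta$. The function $U$ is nonnegative, convex, and bounded on $\mathcal U$. Setting the gradient to zero shows that $U(u)+p^\top u$ is minimized at
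\[
\pi(p)=-\lambda\tanh\big(R^{-1}p/(2\lambda)\big).
\]

The operating region $\Omega$ is compact and contains the ball of radius $r_->0$ about the origin. Let $\Omega^r=\{x\in\Omega:\|x\|\ge r_-\}$. The results of \cite{VD} are conditional on the state staying in $\Omega$, and their proofs take it to stay in $\Omega^r$. To cover both cases, let $K$ denote either set.

\begin{assumption}[Adversarial signals]\label{as:sig}
The signals $a$ and $d$ are measurable and essentially bounded. Thus $\gamma_a^2a^\top Ta+\gamma_d^2d^\top Sd\le\bar d$ almost everywhere, for a constant $\bar d$.
\end{assumption}

\begin{assumption}[Plant and value function]\label{as:hji}
The maps $f$ and $g$ are locally Lipschitz, with $f(0)=0$. The value function $V^*$ is positive definite on $\Omega$, is $C^1$ near $K$, and satisfies $\min_{u\in\mathcal U}\max_{a,d}H=0$ on $K$, where
\[
H(x,u,a,d)=\ell(x,u,a,d)+\nabla V^{*\top}[f+g(u+a)+d].
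\]
\end{assumption}

Write $p=g^\top\nabla V^*$ and $u^*=\pi(p)$. Since $H$ depends on $u$ only through $U(u)+p^\top u$, the HJI equation gives
\begin{equation}\label{eq:hji}
H(x,u^*,a,d)\le0\quad\text{for all $x\in K$ and all $a,d$.}
\end{equation}

Let $c_V=\max_{x\in K}V^*(x)/\max\{\|x\|,r_-\}^2$, and set $a_x=\kappa_1c_V^{-\alpha}$ and $b_x=\kappa_2c_V^{-\beta}$. The definition of $c_V$ yields
\begin{equation}\label{eq:Q}
a_xV^*(x)^\alpha+b_xV^*(x)^\beta\le Q(x)+\delta_0,\quad x\in K,
\end{equation}
where $\delta_0=0$ if $K=\Omega^r$, and $\delta_0=\kappa_1r_-^{2\alpha}+\kappa_2r_-^{2\beta}$ if $K=\Omega$.

\section{Critic-Only Fixed-Time Integral Reinforcement Learning}

This section recalls the learning scheme of \cite{VD}.

\subsection{Critic Approximation and Induced Policies}

\begin{assumption}[Critic approximation]\label{as:nn}
One has $V^*=W^\top\phi+\varepsilon$, where $W\in\mathbb R^L$ is constant and the basis $\phi$ is $C^1$ near $K$.
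\end{assumption}

Let $\bar g$, $\phi_{gM}$, and $\bar\varepsilon_g$ be the maxima on $K$ of $\|g\|$, $\|\nabla\phi\|$, and $\|\nabla\varepsilon\|$. A weight estimate $\Wh$ has error $\Wt=\Wh-W$. With $\nabla\hat V=\nabla\phi^\top\Wh$ and $\hat p=g^\top\nabla\hat V$, it induces the policies
\[
\hat u=\pi(\hat p),\qquad
\hat a=\frac{T^{-1}\hat p}{2\gamma_a^2},\qquad
\hat d=\frac{S^{-1}\nabla\hat V}{2\gamma_d^2}.
\]
Only $\hat u$ is applied to the plant.

\subsection{Integral Residuals and Experience Replay}

For a window length $\Delta T>0$, the current datum has index $0$:
\begin{align*}
\Delta\phi_0(t)&=\phi(x(t))-\phi(x(t-\Delta T)),\\
\Rh_0(t)&=\int_{t-\Delta T}^t\ell(x,\hat u,\hat a,\hat d)\,d\tau .
\end{align*}
The replay stack consists of $N$ fixed, previously recorded pairs $(\Delta\phi_k,\Rh_k)$, $1\le k\le N$. For $0\le k\le N$ and $w\in\mathbb R^L$, define
\[
\psi_k=\frac{\Delta\phi_k}{1+\|\Delta\phi_k\|^2},\qquad
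s_k(w)=\frac{w^\top\Delta\phi_k+\Rh_k}{1+\|\Delta\phi_k\|^2}.
\]

\begin{assumption}[Finite excitation]\label{as:fe}
There is $\underline\lambda>0$ with $\sum_{k=1}^N\psi_k\psi_k^\top\succeq\underline\lambda I$.
\end{assumption}

\subsection{Fixed-Time Integral Critic Update}

Take $q=\alpha$ and $r=2\beta-1$, and put $\rho=(q+1)/2$ and $\theta=(r+1)/2=\beta$. The function
\[
F(s)=\frac{|s|^{2\rho}}{2\rho}+\frac{|s|^{2\theta}}{2\theta}
\]
is even and convex, with $F'(s)=(|s|^q+|s|^r)\sgn s$. For $\Gamma=\Gamma^\top\succ0$ and $\sigma\ge0$, the update law is
\begin{equation}\label{eq:update}
\dot{\Wh}=-\Gamma\Big[\sum_{k=0}^N\psi_kF'(s_k(\Wh))+\sigma\Wh\Big].
\end{equation}
With the data at time $t$ held fixed, the bracket is the gradient at $\Wh$ of the convex function
\[
\cE_t(w)=\sum_{k=0}^NF(s_k(w))+\frac\sigma2\|w\|^2 .
\]

Time is counted from the end of the first window. A \emph{solution in $K$} is a locally absolutely continuous pair $(x,\Wh)$ on $[-\Delta T,t_f)$, $0<t_f\le\infty$, such that $x(t)\in K$ and \eqref{eq:plant} holds with $u=\hat u$ throughout, and \eqref{eq:update} holds for $t\ge0$. Its \emph{residual level} is
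\begin{equation}\label{eq:ebar}
\bar e=\sup_{0\le t<t_f}\ \max_{0\le k\le N}|s_k(W)| .
\end{equation}
This plays the role of the constant $\varepsilon_{BM}$ in \cite{VD}. All statements about a solution refer to times $t<t_f$.

\section{Stability Analysis}

This section estimates the critic error, then proves the main theorem, and finally examines the condition $\bar e<\infty$. Throughout, $V_W=\frac12\Wt^\top\Gamma^{-1}\Wt$, and $\underline\gamma$ and $\bar\gamma$ are the extreme eigenvalues of $\Gamma$.

\subsection{Practical Fixed-Time Boundedness of the Critic Error}

\begin{theorem}[Critic estimate]\label{thm:critic}
Under Assumptions~\ref{as:nn} and~\ref{as:fe}, every solution in $K$ with $\bar e<\infty$ satisfies
\begin{equation}\label{eq:critic}
\dot V_W\le-h_qV_W^\rho-h_rV_W^\theta+\Delta_W,\quad t\ge0,
\end{equation}
where $h_q=\omega^\rho/\rho$, $h_r=\omega^\theta/\theta$, $\omega=\underline\lambda\,\underline\gamma/(2N)$, and $\Delta_W=2(N+1)F(\bar e)+\sigma\|W\|^2$.
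\end{theorem}

\begin{proof}
Convexity of $\cE_t$ gives
\[
\dot V_W=(W-\Wh)^\top\nabla\cE_t(\Wh)\le\cE_t(W)-\cE_t(\Wh).
\]
By Assumption~\ref{as:fe}, there is at each time a stored index $k$ for which $z=\psi_k^\top\Wt$ satisfies $z^2\ge\underline\lambda\|\Wt\|^2/N\ge4\omega V_W$. Since $z=s_k(\Wh)-s_k(W)$ and $F$ is even and convex,
\[
2F(z/2)\le F(s_k(\Wh))+F(s_k(W))\le\cE_t(\Wh)+\cE_t(W).
\]
Therefore $\dot V_W\le2\cE_t(W)-2F(\sqrt{\omega V_W})$. As $2\cE_t(W)\le\Delta_W$, this proves \eqref{eq:critic}.
\end{proof}

\subsection{Practical Fixed-Time Stability of the Learned System}

\begin{theorem}[Main theorem, cf.\ {\cite[Thm.~3]{VD}}]\label{thm:main}
Let Assumptions~\ref{as:sig}--\ref{as:fe} hold, and consider a solution in $K$ with $\bar e<\infty$. For any $\lambda_W>0$, define
\[
V_I(t)=\int_{t-\Delta T}^tV^*(x(\tau))\,d\tau,\qquad\cJ=V_I+\lambda_WV_W .
\]
There are constants $c_1,c_2>0$ that do not depend on the solution, and $\Delta_c\ge0$ that depends on it only through $\bar e$, such that
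\begin{equation}\label{eq:main}
\dot\cJ\le-c_1\cJ^\rho-c_2\cJ^\theta+\Delta_c,\quad t\ge0.
\end{equation}
For every $\vartheta\in(0,1)$, one has $c_1\cJ^\rho+c_2\cJ^\theta\le\Delta_c/\vartheta$ from the time $T_c=\mathcal T(c_1,c_2;\rho,\theta)$ onward, whatever the value of $\cJ(0)$. In particular, $\col\{x,\Wt\}$ is practically fixed-time uniformly ultimately bounded.
\end{theorem}

\begin{proof}
Let $v(t)=V^*(x(t))$ and $\mu=p^\top(\hat u-u^*)-U(u^*)$. By \eqref{eq:hji}, $\dot v\le-Q(x)+\bar d+\mu$, so \eqref{eq:Q} gives
\begin{equation}\label{eq:state}
\dot v\le-a_xv^\alpha-b_xv^\theta+\delta_0+\bar d+\mu .
\end{equation}
Both $\hat u$ and $u^*$ lie in $\mathcal U$. Hence $\mu\le\bar\mu:=2\lambda\max_K\|p\|_1$, whatever the critic does. Put $\Delta_x=\delta_0+\bar d+\bar\mu$.

Discard the sublinear terms in \eqref{eq:state} and \eqref{eq:critic}. Since $\dot V_I=\int_{t-\Delta T}^t\dot v\,d\tau$, Jensen's inequality gives
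\[
\dot V_I\le-b_x(\Delta T)^{1-\theta}V_I^\theta+\Delta T\,\Delta_x .
\]
Add $\lambda_W$ times \eqref{eq:critic} and use $V_I^\theta+(\lambda_WV_W)^\theta\ge2^{1-\theta}\cJ^\theta$. This yields $\dot\cJ\le-2c\cJ^\theta+D$, where
\begin{align*}
c&=2^{-\theta}\min\{b_x(\Delta T)^{1-\theta},\,h_r\lambda_W^{1-\theta}\},\\
D&=\Delta T\,\Delta_x+\lambda_W\Delta_W .
\end{align*}
For any fixed $\eta>0$,
\begin{equation}\label{eq:eta}
\eta^{\theta-\rho}\cJ^\rho\le\max\{\eta,\cJ\}^\theta\le\cJ^\theta+\eta^\theta .
\end{equation}
So \eqref{eq:main} holds with $c_1=c\eta^{\theta-\rho}$, $c_2=c$, and $\Delta_c=D+c\eta^\theta$. Theorem~\ref{thm:comp} gives the time bound.

For $t\ge T_c$, it follows that $\cJ\le\bar\cJ:=(\Delta_c/(\vartheta c))^{1/\theta}$. Averaging $v(t)\le v(\tau)+\Delta_x(t-\tau)$ over the window then gives the first of the bounds
\[
V^*(x(t))\le\frac{\bar\cJ}{\Delta T}+\frac{\Delta T\,\Delta_x}2,\qquad
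\|\Wt(t)\|^2\le\frac{2\bar\gamma\bar\cJ}{\lambda_W},
\]
and the second follows from $\lambda_WV_W\le\cJ$. As $V^*$ is continuous and positive definite on the compact set $K$, these prove the last assertion.
\end{proof}

\begin{remark}[Constants]
If $K=\Omega^r$, as in the proof in \cite{VD}, then $\cJ\ge\Delta T\min_KV^*>0$. With $\eta$ equal to this lower bound, the maximum in \eqref{eq:eta} is $\cJ^\theta$, so one may take $\Delta_c=D$. The theorem in \cite{VD} leaves $c_1$, $c_2$, and $\Delta_c$ unspecified. The values above differ from those in its proof and are not claimed to be numerically better.
\end{remark}

The proof is now complete. Its constant $\bar\mu$ need not be small, but it is needed only while the critic is learning. The next result makes this precise by adding a learning horizon to a state horizon, a decomposition also used in \cite{IO}.

\begin{corollary}[Residual sets after learning]
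Under the hypotheses of Theorem~\ref{thm:main}, set
\begin{gather*}
T_W=\mathcal T(h_q,h_r;\rho,\theta),\qquad T_x=\mathcal T(a_x,b_x;\alpha,\beta),\\
w_\infty=\sqrt{2\bar\gamma}\,\big(\Delta_W/(\vartheta h_r)\big)^{1/(2\theta)},\\
\mu_\infty=\tfrac12\|R^{-1}\|\,\bar g^2(\phi_{gM}w_\infty+\bar\varepsilon_g)^2 .
\end{gather*}
Then $\|\Wt(t)\|\le w_\infty$ for $t\ge T_W$, and
\[
a_xV^*(x(t))^\alpha+b_xV^*(x(t))^\beta\le(\delta_0+\bar d+\mu_\infty)/\vartheta
\]
for $t\ge T_W+T_x$. For $t\ge T_W+\Delta T$, inequality \eqref{eq:main} holds with $\mu_\infty$ replacing $\bar\mu$ in $\Delta_c$.
\end{corollary}

\begin{proof}
The first bound is Theorem~\ref{thm:comp} applied to \eqref{eq:critic}. Because $\hat u$ minimizes $U(u)+\hat p^\top u$ and $U\ge0$, one has $\hat p^\top(\hat u-u^*)\le U(u^*)$. Since $\tanh$ is $1$-Lipschitz,
\[
\mu\le(p-\hat p)^\top(\hat u-u^*)\le\tfrac12\|R^{-1}\|\,\|p-\hat p\|^2 .
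\]
Now $\hat p-p=g^\top(\nabla\phi^\top\Wt-\nabla\varepsilon)$, so $\mu\le\mu_\infty$ for $t\ge T_W$. Insert this bound in \eqref{eq:state}. Theorem~\ref{thm:comp} gives the second assertion, and the proof of Theorem~\ref{thm:main} gives the third.
\end{proof}

The times $T_W$ and $T_x$ do not depend on the initial data or on the sizes of the perturbations. The constant $\mu_\infty$ tends to zero when $\bar e$, $\sigma$, and $\bar\varepsilon_g$ do.

\subsection{Necessity of the Residual Bound}

The results of this subsection are not used in the proof of Theorem~\ref{thm:main}. They show that its hypothesis $\bar e<\infty$ costs nothing and cannot be removed.

\begin{proposition}[Exact scope]\label{prop:scope}
Under Assumptions~\ref{as:sig}--\ref{as:fe}, the following are equivalent for a solution in $K$ and any $\lambda_W>0$:
\begin{enumerate}
\item[(i)] $\bar e<\infty$;
\item[(ii)] inequality \eqref{eq:main} holds for some $c_1,c_2>0$ and $\Delta_c\ge0$;
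\item[(iii)] $\Wh$ is bounded.
\end{enumerate}
In particular, Theorem~\ref{thm:main} applies on every compact subinterval of the interval of existence, with $\bar e$ taken over that subinterval.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii). Under (ii), $\cJ$ decreases whenever it exceeds a fixed level, which gives (iii). Under (iii), the signals $\hat a$ and $\hat d$ are bounded, and so are $Q(x)$, $U(\hat u)$, and $\Delta\phi_0$. Hence $\Rh_0$ and $s_0(W)$ are bounded. The other $s_k(W)$ are constants, so (i) holds. The last statement follows from the continuity of $\Wh$.
\end{proof}

Boundedness on individual windows is what \cite[Lems.~3 and~4]{VD} establish. The passage to a uniform bound in \cite[Lem.~5]{VD} fails because $\Rh_0$ is quadratic in the weights, so the current datum can overpower the replay stack.

\begin{proposition}[Finite escape]\label{prop:escape}
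There is a scalar problem satisfying Assumptions~\ref{as:sig}--\ref{as:fe}, with $\varepsilon=0$ and $a,d\in L_2\cap L_\infty$, that has a solution in $\Omega^r$ along which $\Wh$ becomes unbounded in finite time. For this solution, \eqref{eq:main} fails for every choice of constants.
\end{proposition}

\begin{proof}
Take $g=\lambda=T=S=\Gamma=1$, $R=\frac12$, $\gamma_a^2=\gamma_d^2=2$, and $Q=x^2+\frac14|x|+x^4$, so that $r=3$. The HJI equation reads $Q+pf-\ln\cosh p+p^2/4=0$. It is solved on all of $\mathbb R$ by $V^*=\frac23|x|^{3/2}$ when
\[
f(x)=\sgn(x)\,\frac{\ln\cosh\sqrt{|x|}-\frac12|x|-x^2-x^4}{\sqrt{|x|}},\quad f(0)=0.
\]
The numerator is a smooth function of $|x|$ of order $x^2$, so $f$ is $C^1$. Also $-\frac52\le f\le0$ on $[0,1]$. Let $\phi=V^*$, $W=1$, $\Omega=[-1,1]$, $r_-=\frac14$, and $\Delta T=\frac1{20}$. Fix any $\sigma\ge0$ and any stack satisfying Assumption~\ref{as:fe}.

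Let $a=0$, and let $d=5$ on $[-\Delta T,\Delta T]$ and $d=0$ afterward. Start from $x(-\Delta T)=\frac14$, with $\Wh=B$ on $[-\Delta T,0]$. Up to time $\Delta T$ one has $1\le\dot x\le6$, and hence $x\in[\frac14,1]\subset\Omega^r$. With $y(t)=\int_{t-\Delta T}^t\Wh^2d\tau$, it follows that
\[
\tfrac1{40}\le\Delta\phi_0\le1,\qquad\psi_0\ge\tfrac1{80},\qquad\Rh_0\le1-y/16 .
\]
If $y\ge64$ and $0\le\Wh\le y/64$, then $s_0(\Wh)\le-y/64$. The current datum then contributes at least $(y/64)^3/80$ to $\dot{\Wh}$. The remaining terms of \eqref{eq:update} have magnitude at most $C(1+\Wh^3)$, with $C$ independent of $B$. So there are $\epsilon,b,y_0>0$, independent of $B$, such that
\begin{equation}\label{eq:push}
\dot{\Wh}\ge by^3\quad\text{whenever $y\ge y_0$ and $0\le\Wh\le\epsilon y$.}
\end{equation}

Suppose that $B$ is large and that the solution exists on $[0,\Delta T]$. On this interval $\dot y=\Wh^2-B^2$ and $y(0)=\Delta T B^2$. As long as $\Wh\ge B$, one has $y\ge\Delta T B^2$, and \eqref{eq:push} gives $\dot{\Wh}>0$ whenever $\Wh=B$. Hence both inequalities persist.

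Wherever $\zeta=\Wh-\epsilon y\le0$, inequality \eqref{eq:push} now gives
\[
\dot\zeta\ge by^3-\epsilon^3y^2\ge\tfrac b2(\Delta T B^2)^3 .
\]
Since $\zeta(0)\ge-\epsilon\Delta T B^2$, one has $\zeta\ge0$ from a time $O(B^{-4})$ onward. From then on, $\dot y\ge\epsilon^2y^2-B^2\ge\epsilon^2y^2/2$, so $y$ blows up within a further time $O(B^{-2})$. For large $B$ this is a contradiction.

On $[0,\Delta T]$ the delayed terms are known, so the closed loop is an ordinary differential equation in $(x,\Wh,\Rh_0)$ with continuous right-hand side. A maximal solution therefore exists, and it can fail to reach $\Delta T$ only if $\Wh$ is unbounded. Proposition~\ref{prop:scope} gives the last assertion.
\end{proof}

\begin{remark}[Enforcing the bound]
The proofs of Theorems~\ref{thm:critic} and~\ref{thm:main} use the signal $\Rh_0$ only through $\bar e$. If the algorithm is modified by clipping $\Rh_0$ at a fixed level, then $\bar e$ is bounded in advance. Theorem~\ref{thm:main} then holds for every solution in $K$, with all constants independent of the initial weights.
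\end{remark}

\section{Conclusion}

For solutions that stay in the operating region and have a bounded residual, the practical fixed-time theorem of \cite{VD} follows from convexity of the loss, saturation of the input, and Jensen's inequality. No restriction on the weighting $\lambda_W$ is needed. The residual bound is equivalent to the Lyapunov inequality and can fail for large initial weights. As in \cite{VD}, invariance of the operating region is assumed, and proving it remains a separate problem.

\end{document}
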